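# Single-input model predictive control with a polyhedral decay constraint: a parity obstruction to performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decay constraint on a polyhedral control Lyapunov function (PCLF) gives linear model predictive control a domain of attraction containing $1-\epsilon$ times the maximal controllable set. We study what this costs near the origin. The plants considered are stabilizable and have one bounded input, loose state constraints, $d$ real poles larger than one, and all other poles inside the unit circle. If $d\ge3$ is odd and $\epsilon$ is small, then for small initial states in a fixed open cone the closed-loop cost is at least $c/\epsilon$ times the optimal one. Moreover, a relative model error of order $\epsilon$ destabilizes the origin. This holds for every such plant, every PCLF of accuracy $\epsilon$, every horizon and all positive definite weights. Both orders are exact for the best PCLF. For plants with $d\ge2$ and no stable poles, the least factor compatible with decay at every step is only of order $\log(1/\epsilon)$. A suitably tuned predictive controller attains that order when $d=2$.

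## 1. Introduction

Model predictive control (MPC) optimizes a finite input sequence at each sampling time and applies only its first element. Stability can be obtained from terminal ingredients, or by requiring a control Lyapunov function to decrease [2, 3]. In the second case the domain of attraction (DoA) contains a level set of that function, whatever the horizon and the cost.

Grammatico and Pannocchia [1] combine this idea with polyhedral control Lyapunov functions (PCLFs), whose level sets can approximate the maximal controllable set to any accuracy $\epsilon$. Their controller MPC 2 minimizes a quadratic cost with the Riccati terminal penalty, subject to a decay of the PCLF at the first predicted step. In their two planar examples it is within 4% of the optimum. They report that the decay constraint is usually inactive near the origin when the decay rate is close to one, and they leave nominal and robust performance for future analysis. One might therefore hope to enlarge the DoA with no loss of local performance.

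We show that this is impossible for a class of single-input plants with loose state constraints and $d$ real unstable poles larger than one (Assumptions 1 and 2). For small $\epsilon$ we prove the following.

- (i) If $d\ge3$ is odd, MPC 2 loses a factor of order at least $1/\epsilon$ in cost, arbitrarily close to the origin. Its robustness margin is at most of order $\epsilon$. No choice of PCLF, horizon or fixed weights avoids this, and both orders are attained.
- (ii) If $d\ge2$, every controller that keeps the PCLF nonincreasing loses a factor of order at least $\log(1/\epsilon)$. When there are no stable poles, this order is attained.
- (iii) If $d=2$ and there are no stable poles, a suitably tuned MPC 2 attains the logarithmic order.

For even $d\ge4$ we do not determine where MPC 2 lies between the two orders.

The mechanism behind (i) is as follows. On part of the boundary of the controllable set, only one input prevents the state from leaving. A homogeneous Lyapunov function reproduces this situation at every scale. For odd $d$, the preference for the linear quadratic input returns the state to that part again and again, and the slack gained in between is lost.

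The relation between accuracy and *guaranteed* decay rate is studied in [4, 5]. A slow guaranteed rate does not imply slow trajectories, as (ii) and (iii) show. Near the origin, MPC 2 is a pointwise minimal correction of a linear law, in the spirit of [6]. The gauge of the null controllable region is used as a Lyapunov function for MPC in [7]. The closest negative results we know concern undesired equilibria of continuous-time safety filters, located on the boundary of a given safe set [8, 9]. We know of no earlier cost lower bound valid for all Lyapunov functions of a given accuracy. Two ingredients below are classical: the bang-bang description of the null controllable region [10], which rests on zero counting for exponential sums [11], and the determinant sign behind the odd-number limitation of delayed feedback [12].

Section 2 states the problem, and Section 3 studies the trajectories along which the input is forced. Nominal and robust lower bounds are proved in Section 4. Section 5 gives the logarithmic upper bounds, Section 6 an example, and Section 7 concludes.

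*Notation.* $\mathbb N=\{0,1,\dots\}$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. All constants may depend on the plant, the constraints and the weights. They never depend on the PCLF, its accuracy, its decay rate or the horizon.

## 2. Problem statement and technical background

Consider the system
$$x^+=Ax+Bu,\qquad x\in\mathbb X\subset\mathbb R^n,\qquad u\in\mathbb U\doteq[-1,1],$$
where $\mathbb X$ is a polytope.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrix $A$ has $d\ge2$ real eigenvalues $1<\rho_1\le\dots\le\rho_d$, counted with multiplicity. All its other eigenvalues have modulus less than one.

Choose coordinates $x=(\xi,\eta)$ in which
$$\xi^+=A_u\xi+B_uu,\qquad \eta^+=A_s\eta+B_su,$$
where $A_u$ has eigenvalues $\rho_1,\dots,\rho_d$. The pair $(A_u,B_u)$ is controllable, so
$$\mathcal Z\doteq\Big\{-\sum_{k\ge0}A_u^{-k-1}B_uu_k \;\Big|\; |u_k|\le1\Big\}\tag{1}$$
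is the unit ball of a norm $\mu$. We say that the sequence $(u_k)$ *represents* the corresponding point $\xi$. The shifted sequence then represents $A_u\xi+B_uu_0$. Let $\mathcal Z_T$ be the polytope obtained by keeping only the terms with $k<T$. There are $\delta_T\to0$ with $(1-\delta_T)\mathcal Z\subseteq\mathcal Z_T$.

Fix a norm $|\cdot|_s$ and a number $\sigma<1$ such that
$$|A_s\eta+B_su|_s\le\sigma\max\{|\eta|_s,|u|\}.$$
A small multiple of any norm in which $A_s$ is a contraction will do. Throughout,
$$\|x\|\doteq\max\{\mu(\xi),|\eta|_s\}.$$

**Assumption 2.** $\mathbb X$ contains the ball $\{\|x\|\le1\}$.

Both assumptions remain in force in the whole paper. For a given plant, the second holds whenever $\mathbb X$ contains a large enough box around the origin.

The maximal controllable set $\mathcal X_\infty$ consists of the states that can be steered asymptotically to zero within the constraints. It satisfies
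$$\{\|x\|<1\}\subseteq\mathcal X_\infty\subseteq\{\mu(\xi)\le1\}.\tag{2}$$
Indeed, if $\mu(\xi)<1$, then $\xi$ is represented by a finitely supported sequence, which steers it to zero inside $\mathcal Z$. Conversely, the inputs of any bounded admissible trajectory represent $\xi(0)$.

The stage cost is $\ell(x,u)=x^\top Qx+Ru^2$, with $Q\succ0$ and $R>0$. Let $V^0_\infty(x)$ be the optimal constrained infinite-horizon cost. Let $P$ be the stabilizing solution of the Riccati equation and $K$ the associated gain.

### 2.1. Preliminaries on polyhedral control Lyapunov functions

**Definition 3.** Let $\nu(x)=\max_iF_ix$ and $\Omega=\{\nu\le1\}$. We call $\nu$ a *PCLF of accuracy $\epsilon\in(0,1/2]$ and decay rate $\lambda\in(0,1)$* if
$$(1-\epsilon)\mathcal X_\infty\subseteq\Omega\subseteq\mathbb X$$
and every $x\in\Omega$ admits $u\in\mathbb U$ with $Ax+Bu\in\lambda\Omega$.

The function $V_p$ of [1] is $\nu^2$. The rate $\lambda$ need not be the smallest possible one. By homogeneity, every $x$ admits an input with $|u|\le\nu(x)$ and $\nu(Ax+Bu)\le\lambda\nu(x)$. Hence $\Omega\subseteq\mathcal X_\infty$, and (2) and the boundedness of $\mathbb X$ give
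$$\mu(\xi)\le\nu(x)\le\frac{\|x\|}{1-\epsilon},\qquad \nu(x)\ge c\|x\|.\tag{3}$$

The next fact follows from a standard convexity argument; compare [4, 5].

**Lemma 4.** For every $\epsilon\in(0,1/2]$ there is a PCLF of accuracy $\epsilon$ with $1-\lambda\ge c\epsilon$.

*Proof.* Let $\mathcal E$ be a small sublevel set of $x^\top Px$. The input $Kx$ is admissible on $\mathcal E$ and maps it into $\lambda_1\mathcal E$ for some $\lambda_1<1$. Put $t=\epsilon/2$ and $G=(1-t)\overline{\mathcal X}_\infty+t\mathcal E$. Every point of $G$ can be steered into $(1-t)\overline{\mathcal X}_\infty+t\lambda_1\mathcal E$. Since $\mathcal E$ contains a fixed multiple of $\mathbb X$, comparing support functions shows that this set lies in $(1-2c't)G$ for a constant $c'\in(0,1/2)$. Any polytope between $(1-c't)G$ and $G$ then has accuracy $\epsilon$ and decay rate $1-c't$. ∎

### 2.2. The finite-horizon formulation

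Given $x_0=x\in\Omega$ and a horizon $N\ge1$, MPC 2 solves
$$\begin{gathered}\min\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top Px_N\\ \text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\quad x_k\in\mathbb X,\quad u_k\in\mathbb U,\quad x_N\in\Omega,\quad \nu(x_1)\le\lambda\nu(x_0).\end{gathered}\tag{4}$$
Let $\kappa_\lambda(x)$ be the first optimal input, and let $J(x)$ be the infinite-horizon cost of the resulting closed loop.

For $x\in\mathbb R^n$, the set
$$I(x)\doteq\{u\in\mathbb R\mid\nu(Ax+Bu)\le\lambda\nu(x)\}$$
is a nonempty compact interval. Let $\kappa(x)$ be its point nearest to $Kx$. The law $\kappa$ is positively homogeneous, and $|\kappa(x)|\le\max\{|Kx|,\nu(x)\}$.

**Lemma 5.** There is a constant $r>0$ such that, for $\|x\|\le r$, the laws $\kappa_\lambda$ and $\kappa$ agree along the closed-loop trajectory from $x$, and
$$V_\infty^0(x)=x^\top Px,\qquad J(x)\le\frac{C\|x\|^2}{1-\lambda}.$$

*Proof.* By the Riccati equation, the objective in (4) equals
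$$x^\top Px+(R+B^\top PB)\sum_{k<N}(u_k-Kx_k)^2.$$
Under the decay constraint alone, its unique minimizer is $u_0=\kappa(x)$ and $u_k=Kx_k$ for $k\ge1$. All states and inputs of this plan are $O(\|x\|)$, uniformly in $N$. The plan therefore satisfies the other constraints when $x$ is small. In the same way, the unconstrained optimal trajectory is admissible for small $x$. Finally, (3) and the decay constraint give $\|x(k)\|\le C\lambda^k\|x\|$ in closed loop. Thus the trajectory stays small, and the bound on $J$ follows. ∎

## 3. Forced trajectories

Put $\alpha_i=\ln\rho_i$. Let $E_j$ be the $j$-dimensional, shift-invariant space of real solutions of
$$(\partial_t+\alpha_1)\cdots(\partial_t+\alpha_j)f=0.$$
By Rolle's theorem, a nonzero function annihilated by $j$ real first-order factors has at most $j-1$ real zeros, counted with multiplicity.

For $p\in\mathbb R^d$ define
$$f_p(t)\doteq-p^\top A_u^{-t-1}B_u,\qquad h(p)\doteq\sum_{k\ge0}|f_p(k)|.$$
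By controllability, $p\mapsto f_p$ is an isomorphism onto $E_d$. If $(u_k)$ represents $\xi$, then $p^\top\xi=\sum_kf_p(k)u_k$. Thus $h$ is the support function of $\mathcal Z$, and
$$p^\top\xi=h(p)\iff u_k=\operatorname{sign}f_p(k)\ \text{ whenever } f_p(k)\ne0.\tag{5}$$

Let $\mathcal N$ be the set of $p$ with $h(p)=1$ for which $f_p$ has $d-1$ distinct zeros in $\mathbb N$. For such $p$ we have $p^\top B_u=-f_p(-1)\neq0$. Split $\mathcal N$ into $\mathcal N_+$ and $\mathcal N_-=-\mathcal N_+$ according to the sign of $p^\top B_u$, and put
$$\mu_\pm(\xi)\doteq\sup_{p\in\mathcal N_\pm}p^\top\xi .$$

**Lemma 6.** We have $\mu=\max\{\mu_+,\mu_-\}$. There is $c_0>0$ such that every $p\in\mathcal N_+$ satisfies $p^\top B_u\ge c_0$ and
$$f_p(0)=0\quad\text{or}\quad f_p(0)\le-c_0.\tag{6}$$
In particular, for $v\ge0$,
$$\mu_+(\xi+vB_u)\ge\mu_+(\xi)+c_0v,\qquad\mu_-(\xi+vB_u)\le\mu_-(\xi)-c_0v.\tag{7}$$

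*Proof.* For $T\ge d$, each facet of the zonotope $\mathcal Z_T$ is parallel to $d-1$ of its generators. Its normal is therefore a multiple of an element of $\mathcal N$. If $p^\top\xi\le1$ for all $p\in\mathcal N$, it follows that $(1-\delta_T)\xi\in\mathcal Z_T$ for all large $T$, so $\xi\in\mathcal Z$. This proves the first claim.

Now let $f\in E_d$ be nonzero, with $d-1$ distinct zeros in $[a,\infty)$, and positive to their left. Put $y_1=f$ and $y_{j+1}=-(\partial_t+\alpha_j)y_j$. We claim that, for $j\le d$, the function $y_j$ has exactly $d-j$ zeros, all in $[a,\infty)$, and is positive to their left.

Suppose this holds for some $j<d$. The derivative of $e^{\alpha_jt}y_j$ is $-e^{\alpha_jt}y_{j+1}$, which is not identically zero. Rolle's theorem gives $d-j-1$ zeros of $y_{j+1}$ strictly between those of $y_j$, and the zero bound allows no others. Hence $e^{\alpha_jt}y_j$ is strictly monotone up to its first zero. Being positive there, it is decreasing. This proves the claim for $j+1$.

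On $(-\infty,a]$ we therefore have $y_j\ge0$ and $-y_j'\ge y_{j+1}$, with $y_{d+1}=0$. Repeated integration gives
$$f(a-1)\ge\sum_{j=1}^d\frac{|y_j(a)|}{(j-1)!}.$$
For fixed $a$, the right side is a norm on $E_d$, and so is equivalent to $h$.

Apply this to $f=-f_p$ with $p\in\mathcal N_+$. The choice $a=0$ gives $p^\top B_u\ge c_0$. If $f_p(0)\ne0$, all zeros lie in $[1,\infty)$, and the choice $a=1$ gives (6). ∎

We now define the states at which the input is forced:
$$\Sigma\doteq\{\xi\in\mathcal Z\mid p^\top\xi=1\text{ for some }p\text{ with }h(p)=1,\ f_p(0)=0\},$$
$$\mathcal S\doteq\Sigma\times\{|\eta|_s\le1\}.$$
These sets are compact and symmetric, and they are nonempty because $d\ge2$. On $\mathcal S$ we have $\mu(\xi)=\|x\|=1$.

**Lemma 7.** Let $(u_k)$ represent $\xi\in\Sigma$. Then $A_u\xi+B_uu_0\in\Sigma$, and
$$\mu(A_u\xi+B_uu)\ge1+c_0|u-u_0|\qquad\text{for all }u\in\mathbb R.\tag{8}$$

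*Proof.* Take $p$ as in the definition of $\Sigma$. Since $f_p(0)=0$, the function $f_p$ has $j\le d-2$ zeros in $(1,\infty)$, counted with multiplicity. Choose a nonzero $g\in E_{j+2}$ that vanishes at $1$ and at those zeros, with their multiplicities. These $j+1$ zeros exhaust the zero bound for $g$. After a change of sign, $g$ therefore has the same sign as $f_p$ throughout $(1,\infty)$. Applying (5) to a positive multiple of $g(\cdot+1)$ shows that the point represented by $(u_1,u_2,\dots)$ lies in $\Sigma$.

Next put $q=A_u^{-\top}p$. Then $q^\top B_u=0$ and $h(q)=1$, so
$$\mu(A_u\xi+B_uu)\ge q^\top A_u\xi=1$$
for every $u$, with equality at $u_0$. Both $\mu_+$ and $\mu_-$ equal one at $A_u\xi+B_uu_0$, since otherwise (7) would let a small change of input reduce their maximum. Now (8) follows from (7). ∎

Thus each $\bar x\in\mathcal S$ starts a *forced trajectory* $\bar x(k)\in\mathcal S$, whose inputs $\bar u_k$ represent $\bar\xi$. Nearby trajectories along which $\nu$ does not increase must follow it for some time.

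**Lemma 8.** There is a constant $M\ge2$ with the following property. Let $\bar x\in\mathcal S$, and let $(x(k),u(k))$ be any trajectory with real inputs along which $\nu$ is nonincreasing. Then
$$\|x(k)-\bar x(k)\|\le M^ke_0,\qquad|u(k)-\bar u_k|\le M^{k+1}e_0,$$
where $e_0=\|x(0)-\bar x\|+\epsilon$.

*Proof.* Put $e_k=\|x(k)-\bar x(k)\|+\epsilon$. By (8) and (3),
$$1+c_0|u(k)-\bar u_k|-\|A\|e_k\le\mu(\xi(k+1))\le\nu(x(k+1))\le\nu(x(k))\le1+2e_k.$$
Hence $|u(k)-\bar u_k|\le Ce_k$, and the dynamics give $e_{k+1}\le Ce_k$. ∎

## 4. Performance analysis

### 4.1. Nominal performance

We first bound the cost of the decay requirement itself.

**Theorem 9 (any controller).** Let $\nu$ be a PCLF of accuracy $\epsilon$, and let $x$ be a positive multiple of a point of $\mathcal S$. Every trajectory from $x$ along which $\nu$ is nonincreasing has cost at least $c\log(1/\epsilon)\|x\|^2$.

*Proof.* Rescale so that $x\in\mathcal S$. By Lemma 8, $\|x(k)\|\ge1/2$ as long as $M^k\epsilon\le1/2$. Since $Q\succ0$, each such step costs at least a positive constant. ∎

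Lemma 8 allows the distance from $\mathcal S$ to grow exponentially. We now show that, for odd $d$, the law $\kappa$ repeatedly resets this distance to $O(\epsilon)$.

Let $x_e=(\xi_e,\eta_e)\doteq(I-A)^{-1}B$ be the equilibrium for the input $1$. The constant sequence $1$ represents $\xi_e$. Applying (5) to a function in $E_2$ that vanishes at $0$ and is positive afterwards gives $\xi_e\in\Sigma$. Also $|\eta_e|_s\le\sigma$.

**Lemma 10.** Let $d\ge3$ be odd, and put $D=2\|B\|/c_0$. There is $\omega\in(0,1)$ such that, if
$$\epsilon\le\omega,\qquad\|x-x_e\|\le\omega,\qquad|\kappa(x)-1|\le\omega,$$
then $x^+=Ax+B\kappa(x)$ satisfies
$$\nu(x^+)=\lambda\nu(x),\qquad\operatorname{dist}\big(x^+/\nu(x^+),\,\mathcal S\big)\le D\epsilon.$$
The same holds with $(-x_e,-1)$ in place of $(x_e,1)$.

*Proof.* We have
$$\det(I-A-BK)=\det(I-A)\,(1-Kx_e).$$
The left side is positive because $A+BK$ is stable, and $\det(I-A)$ has sign $(-1)^d$. Hence
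$$Kx_e>1.\tag{9}$$
For small $\omega$ this gives $\kappa(x)<Kx$, so $\kappa(x)$ is the right endpoint of $I(x)$. In particular, the decay constraint is active. Define
$$y_v=(\xi_v,\eta_v)\doteq x^+/\nu(x^+)+vB.$$
Then $\nu(y_0)=1$, and $\nu(y_v)>1$ for all $v>0$.

Put $v_1=\epsilon/c_0$. Since $x^+=x_e+O(\omega)$, (3) gives $\nu(x^+)=1+O(\omega)$. We can therefore fix $\omega$ so small that
$$\mu(\xi_v-\xi_e)\le c_0,\qquad|\eta_v|_s\le1-\epsilon\qquad(0\le v\le2v_1).$$

By (3), $\mu_\pm(\xi_0)\le1$, so (7) gives $\mu_-(\xi_{v_1})\le1-\epsilon$. On the other hand, (3) gives $\|y_{v_1}\|>1-\epsilon$. It follows that $\mu_+(\xi_{v_1})>1-\epsilon$, and then $\mu_+(\xi_{2v_1})>1$ by (7). By continuity, some $v\in[0,2v_1]$ satisfies
$$\mu_+(\xi_v)=1,\qquad\mu_-(\xi_v)\le1.$$
In particular $\xi_v\in\mathcal Z$.

If $p\in\mathcal N_+$ and $f_p(0)\ne0$, then (6) gives
$$p^\top\xi_e=\sum_kf_p(k)\le1-2c_0,$$
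and hence $p^\top\xi_v\le1-c_0$. The supremum $\mu_+(\xi_v)=1$ is thus approached by vectors with $f_p(0)=0$. A limit of such vectors shows that $\xi_v\in\Sigma$. So $y_v\in\mathcal S$, and $\|y_v-y_0\|\le D\epsilon$.

For the opposite sign, apply the same argument to $\nu(-\,\cdot)$, which also satisfies (3). ∎

**Theorem 11 (MPC 2).** Let $d\ge3$ be odd. There are a nonempty open cone $\mathcal T$ and constants $\epsilon_0,C_1>0$, with $C_1\epsilon_0\le1/2$, such that the following holds. For every PCLF of accuracy $\epsilon\le\epsilon_0$ and decay rate $\lambda$, every horizon $N$, and every $x\in\mathcal T$ with $\|x\|\le r$, the closed loop of MPC 2 satisfies
$$\|x(k)\|\ge\tfrac14(1-C_1\epsilon)^k\|x\|\qquad\text{for all }k\in\mathbb N,\tag{10}$$
and
$$\frac c\epsilon\le\frac{J(x)}{V^0_\infty(x)}\le\frac{C}{1-\lambda}.\tag{11}$$
The decay constraint is active infinitely often. For the PCLFs of Lemma 4, both sides of (11) are of order $1/\epsilon$.

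*Proof.* By Lemma 5, it suffices to study the homogeneous law $\kappa$.

(*Choice of constants.*) Choose $L$ such that any forced trajectory whose inputs at times $t-L,\dots,t+L$ all equal $1$ satisfies $\|\bar x(t)-x_e\|\le\omega/2$. This is possible because the future inputs bring $\bar\xi(t)$ close to $\xi_e$, by (1), and the past inputs bring $\bar\eta(t)$ within $2\sigma^L$ of $\eta_e$. The symmetric statement holds for the input $-1$.

Put $T=d(2L+1)$ and $C_1=M^T(D+1)$. Choose $\delta,\epsilon_0>0$ with
$$M^T(\delta+\epsilon_0)\le\omega/2,\qquad D\epsilon_0\le\delta.$$
Let $\mathcal T$ consist of the positive multiples of points at distance less than $\delta$ from $\mathcal S$.

(*One round.*) Suppose $\|x(0)-\bar x\|\le e\le\delta$ for some $\bar x\in\mathcal S$. By (5), the forced inputs follow the sign of a function with at most $d-1$ real zeros. One of the $d$ disjoint intervals
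$$[\,i(2L+1),\ i(2L+1)+2L\,],\qquad 0\le i<d,$$
contains no zero. Let $t<T$ be its midpoint. By Lemma 8, the state $x(t)$ satisfies the hypotheses of Lemma 10 for one of the two signs. The two lemmas give
$$\mu(\xi(k))\ge1-M^T(e+\epsilon)\quad(k\le t+1),\qquad\operatorname{dist}\Big(\frac{x(t+1)}{\nu(x(t+1))},\,\mathcal S\Big)\le D\epsilon.\tag{12}$$
The decay constraint is active at time $t$.

(*Iteration.*) Rescale $x\in\mathcal T$ so that its distance from $\mathcal S$ is less than $\delta$. Then $\|x\|\le2$, and $\mu(\xi(k))\ge1/2$ during the first round. At the end of each round, divide the state by its value of $\nu$ and apply (12) again with $e=D\epsilon$. Since $\nu\ge\mu$, during each later round $\mu$ stays at least $1-C_1\epsilon$ times its value at the start of that round. Every round lasts at least one step, so
$$\mu(\xi(k))\ge\tfrac12(1-C_1\epsilon)^k.$$
This proves (10). Summing the squares gives $J(x)\ge c\|x\|^2/\epsilon$, and Lemma 5 completes (11). ∎

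**Remark 12.** The proof of (10) uses only the stability of $A+BK$, and never uses that $\Omega$ is a polytope. It therefore applies to the pointwise minimal correction of any stabilizing linear feedback, with any compact convex contractive set of accuracy $\epsilon$.

**Remark 13.** The dual-mode variant of MPC 2 mentioned in [1] drops the decay constraint near the origin, so Theorem 11 does not apply to it. For $N=1$, however, the slow motion also occurs far from the origin. In that case $\kappa_\lambda=\kappa$ wherever $|\kappa|\le1$ in $\Omega$. Fix $0<\theta'<\theta<1$ and start in $\theta\mathcal S$. Lemma 8, applied in each round, bounds all inputs by $\theta(1+O(\epsilon))$, so they are admissible for small $\epsilon$. Moreover, $\mu(\xi(k))\ge\theta(1-C_1\epsilon)^k$. Reaching any switching region contained in $\{\mu\le\theta'\}$ thus takes at least $c\ln(\theta/\theta')/\epsilon$ steps.

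### 4.2. Inherent robustness

**Theorem 14.** Let $d\ge3$ be odd, let the PCLF have accuracy $\epsilon\le\epsilon_0$, and let $N\ge1$.

(a) The origin of $x^+=(1+\gamma)(Ax+B\kappa_\lambda(x))$ is unstable for $\gamma=3C_1\epsilon$. It is exponentially stable for $0\le\gamma\le1-\lambda$.

(b) Some disturbance with $\|w(k)\|\le C\epsilon$ drives $x^+=Ax+B\kappa_\lambda(x)+w$ from the origin out of the ball $\{\|x\|\le r\}$. No disturbance with $\|w(k)\|\le c(1-\lambda)$ does so.

*Proof.* (a) While it stays in the ball of radius $r$, the perturbed trajectory is $(1+\gamma)^k$ times the nominal one, by homogeneity. Since $C_1\epsilon\le1/2$, we have $(1+3C_1\epsilon)(1-C_1\epsilon)>1$. By (10), trajectories from arbitrarily small points of $\mathcal T$ leave the ball. If instead $0\le\gamma\le1-\lambda$, then $\nu$ contracts by the factor $(1+\gamma)\lambda<1$.

(b) Choose $w(0)\in\mathcal T$ with $\|w(0)\|\le\min\{\epsilon,r\}$. Then use $w=3C_1\epsilon\,(Ax+B\kappa_\lambda(x))$ until the state leaves the ball, which happens by (a). Conversely, (3) gives $\nu(x^+)\le\lambda\nu(x)+2\|w\|$. If $\|w(k)\|\le c(1-\lambda)$, then $\nu\le2c$ at all times. For small $c$, this keeps the state in $\Omega$ and in the ball. ∎

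For the PCLFs of Lemma 4, both margins are therefore of exact order $\epsilon$.

## 5. Attaining the logarithmic bound

Without stable poles, the factor $1/\epsilon$ is not imposed by the decay requirement. It comes from the way MPC 2 selects among the inputs that meet that requirement.

**Theorem 15.** Let $n=d$. For every sufficiently small $\epsilon$ there is a symmetric PCLF of accuracy $\epsilon$, with $1-\lambda\ge c\epsilon$, that has the following property. Every $x\in\Omega$ starts an admissible trajectory that satisfies $\nu(x(k+1))\le\lambda\nu(x(k))$ for all $k$ and has cost at most $C\log(1/\epsilon)\|x\|^2$.

*Proof.* For small $\tau\ge0$, put $\lambda_0=1-\tau$ and substitute $x(k)=\lambda_0^k\zeta(k)$, $u(k)=\lambda_0^kv(k)$. This gives the scaled plant
$$\zeta^+=(A\zeta+Bv)/\lambda_0.$$
Let $\mu_\tau$ be the norm that (1) defines for this plant. Its unit ball has support function $\sum_k\lambda_0^k|f_p(k)|$, which lies between $(1-C\tau)h(p)$ and $h(p)$. For $\tau>0$, choose a polyhedral norm $\nu$ with
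$$(1+\tau)\mu_\tau\le\nu\le(1+\tau)(1+\tau/4)\mu_\tau.$$
If $\tau$ is a small fixed multiple of $\epsilon$, then $(1-\epsilon)\mathcal Z\subseteq\Omega\subseteq\mathcal Z$. Set $\lambda=1-\tau/2$. Since $(1-\tau)(1+\tau/4)^2\le\lambda$, the decay condition holds at every step for which
$$\mu_\tau(\zeta^+)\le(1+\tau/4)\mu_\tau(\zeta).\tag{13}$$

(*An escape direction.*) Fix $a\in(1,\rho_1)$, and define
$$z_1=(\lambda_0I-A)^{-1}B,\qquad z_a=(a\lambda_0I-A)^{-1}B.$$
In the scaled plant, the input $v=1-s$ sends $z_1-sz_a$ to $z_1-asz_a$. The function $\varphi_\tau(s)=\mu_\tau(z_1-sz_a)$ is convex and Lipschitz, uniformly in $\tau$, and $\varphi_\tau(0)=1$.

At $\tau=0$, every $p$ with $h(p)=p^\top z_1=1$ has $f_p\ge0$ on $\mathbb N$, by (5). Hence $p^\top z_a=\sum_ka^kf_p(k)\ge1$, and the right derivative of $\varphi_0$ at zero is at most $-1$. By continuity in $\tau$, there are constants $s_1,c_1\in(0,1)$ with $\varphi_\tau(s_1)\le1-c_1$ for all small $\tau$.

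Choose a constant $s_0\in(0,s_1)$ such that $\varphi_\tau>1-c_1$ on $[0,s_0]$. By convexity, $\varphi_\tau$ is decreasing on $[0,s_0]$ and satisfies $\varphi_\tau(s)\le1-c_1s/s_1$ there.

(*One round.*) Normalize $\mu_\tau(\zeta)=1$ and proceed in three phases.

1. Apply a sequence representing $\zeta$. It follows the sign of a nonzero function in $E_d$. By (5) and shift invariance, $\mu_\tau$ remains equal to one. A run of $L$ equal inputs $\pm1$ begins within $dL$ steps. For a suitable $L=O(\log(1/\tau))$, the state at the start of this run is within $\tau^2$ of $\pm z_1$. Stop there, and assume by symmetry that the sign is positive.
2. By controllability, steer to $z_1-\tau^2z_a$ in $d$ steps, with inputs $1+O(\tau^2)$ and states $z_1+O(\tau^2)$.
3. Follow the points $z_1-sz_a$ with $s=\tau^2,a\tau^2,a^2\tau^2,\dots$, stopping at the last $s\le s_0$.

For small $\tau$, every step satisfies (13) and $|v|\le1+\tau$. The round lasts $O(\log(1/\tau))$ steps and ends with $\mu_\tau\le1-c_1s_0/(as_1)$.

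(*Iteration.*) Repeat the round at the new level. All inputs satisfy $|u|\le(1+\tau)\mu_\tau(x)\le\nu(x)\le1$, so the trajectory is admissible. In particular, $\nu$ is a PCLF with decay rate $\lambda$. The levels decrease geometrically from round to round, which gives the cost bound. ∎

In the plane, MPC 2 itself can attain this order.

**Proposition 16.** Let $n=d=2$. There are weights $Q\succ0$ and $R>0$, independent of $\epsilon$, with the following property. Take the PCLF of Theorem 15, denote its decay rate by $\lambda'$, and run MPC 2 with $\lambda=(1+\lambda')/2$ and any horizon. Then $J(x)\le C\log(1/\epsilon)V^0_\infty(x)$ for $\|x\|\le r$.

*Proof.* Use companion coordinates $x(k)=(s_k,s_{k+1})$, in which the input selects $s_{k+2}$, and take $Q=I$. Every trajectory costs at least $s_0^2+2s_1^2+2s_2^2$. The deadbeat trajectory costs at most $s_0^2+2s_1^2+CR\|x\|^2$, with $C$ independent of $R$. Given $\delta>0$, we can thus fix $R$ so small that the input $Kx$ always selects $|s_2|\le\delta\nu(x)$.

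Let $(e,e')\in\Omega$ have the largest first coordinate. The second coordinate of a point is the first coordinate of its successor, so on $\Omega$ it has modulus at most $\lambda'e$. Put $\theta_k=\nu(x(k))$. As long as $x(k)\ne0$,
$$g_k\doteq1-\frac{|s_{k+1}|}{\lambda\theta_ke}\in[1-\lambda'/\lambda,\,1]\subseteq[c\epsilon,1].$$

By (3), $\Omega$ contains $\{0\}\times[-be,be]$ for a constant $b>0$. Take convex combinations of this segment, with weight $g_k$, and of $\pm(e,e')$. They show that $\lambda\theta_k\Omega$ contains a point $(s_{k+1},s)$ with $|s|\le\max\{0,m_k\}$, where
$$m_k=\lambda\theta_ke\,\big(\lambda(1-g_k)-bg_k\big)\le|s_{k+1}|.$$
The value selected by $\kappa$ lies between $s$ and the value selected by $K$. Hence
$$|s_{k+2}|\le\max\{\delta\theta_k,m_k\}.\tag{14}$$

If $|s_{k+2}|>\delta\theta_k$, the decay constraint is active. Then $\theta_{k+1}=\lambda\theta_k$, and (14) gives $g_{k+1}\ge(1+b)g_k$. This can happen only $O(\log(1/\epsilon))$ times in a row.

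If $|s_{k+2}|\le\delta\theta_k$, then (14) at the next step gives $|s_{k+3}|\le\delta\theta_k$. For a small $\delta$ depending only on the plant, this implies $\theta_{k+2}\le\theta_k/2$.

Thus $\nu$ is halved every $O(\log(1/\epsilon))$ steps, and the cost bound follows from Lemma 5. ∎

## 6. Application example

Consider
$$x^+=\begin{bmatrix}2&0&0\\0&3&0\\0&0&4\end{bmatrix}x+\begin{bmatrix}1\\1\\1\end{bmatrix}u,\qquad\|x\|_\infty\le1,\qquad|u|\le1.$$
On $\mathcal Z$ we have $|x_i|\le1/i$, so both assumptions hold with $n=d=3$. The equilibrium is $x_e=-(1,\tfrac12,\tfrac13)$.

The forcing at $x_e$ can be checked by hand. By (1), the inequalities
$$-x_1\le1,\qquad -2x_1+3x_2\le\tfrac12$$
hold on $\mathcal Z$, and both are equalities at $x_e$. The successor of $x_e$ is $x_e+(u-1)B$. It violates the first inequality if $u<1$, and the second if $u>1$.

Since $\det(I-A)=-6$, every stabilizing gain satisfies
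$$Kx_e=1+\tfrac16\det(I-A-BK)>1.$$
Fix any positive definite weights and any initial state $\theta x_e$ with $0<\theta\le r$. Its optimal cost does not depend on $\epsilon$. Choosing the best PCLF in each case, we obtain the following ratios to that cost as $\epsilon\to0$.

| Controller | Cost ratio | Reference |
|---|---|---|
| Best trajectory with decay at every step | $\Theta(\log(1/\epsilon))$ | Theorems 9 and 15 |
| MPC 2, any horizon | $\Theta(1/\epsilon)$ | Theorem 11 and Lemma 4 |

The examples of [1] are planar and have two inputs, so their good performance is consistent with these bounds.

## 7. Conclusions

Under Assumptions 1 and 2, an odd number $d\ge3$ of unstable poles prevents MPC 2 from combining a nearly maximal DoA with good local behavior. With the best PCLF of accuracy $\epsilon$, its cost ratio has exact order $1/\epsilon$, and its robustness margins have exact order $\epsilon$. Longer horizons and different fixed weights leave these orders unchanged.

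For plants without stable poles, decay at every step costs only a factor of order $\log(1/\epsilon)$, and a suitably tuned MPC 2 attains this factor in the plane. For even $d\ge4$ the inequality (9) is reversed, and the order achieved by the best design of MPC 2 remains open.
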